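# Instance Shrinking Can Discard All but Õ(√k) of k Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance shrinking runs stochastic gradient descent (SGD) but discards some sampled instances without updating the model. Zhang, Yu and Dhillon proved that the $O(1/k)$ rate on strongly convex problems survives if step $k$ discards gradients of norm at most $G/k$. That rule may discard almost nothing. We keep their update and step sizes, and change only the discarding test. We give two tests that retain a dimension-free $O(1/k)$ rate under the original assumptions. If the instance gradients near the optimum point in all directions, both discard almost every instance. The first is as cheap as an SGD step and keeps $O(\sqrt k)$ of the first $k$ instances on smooth problems with an interior optimum. The second keeps $O(\sqrt k\log k)$ instances with no smoothness assumption. We prove that $\Omega(\sqrt k)$ instances are necessary, and that the condition on the gradients cannot be omitted.

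## 1 Introduction

SGD updates the model on every instance it samples, although most of these updates cancel one another. It is natural to ask how many can be left out. In the AutoAssist framework of Zhang, Yu and Dhillon [23], an *Assistant* filters the stream of instances, and the model, called the *Boss*, trains on those that pass.

The main theorem of [23] concerns a $\mu$-strongly convex objective whose instance gradients are bounded by $G$ on a ball of radius $D$. If step $k$ has size $1/(\mu k)$ and discards gradients of norm at most $G/k$, then

$$\mathbb E\|w_k-w^*\|^2\le \frac{\max\left(4D^2,\ G^2/\mu^2+4DG/\mu\right)}{k}. \tag{1}$$

This shows that shrinking is harmless. It does not show that anything is discarded.

In this paper, we determine how many instances the Boss needs, up to a logarithmic factor in $k$. The Boss still takes plain single-instance steps of size $1/(\mu k)$. No instance is reweighted or replayed, and gradients are evaluated only at the current iterate. We prove three results.

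- **A lightweight rule (Theorem 1).** Under the assumptions of (1), its rate constant is arbitrarily close to $G^2/\mu^2$. On smooth nondegenerate problems with an interior optimum, it keeps $O(\sqrt k)$ instances.
- **Lower bounds (Theorem 2).** Every rule with an $O(1/k)$ rate keeps $\Omega(\sqrt k)$ instances on some such problem. Without nondegeneracy, even $o(k)$ can be impossible.
- **A rule that needs no smoothness (Theorem 3).** Under the assumptions of (1), its error is $O(G^2/(\mu^2k))$. It keeps $O(\sqrt k\log k)$ instances on every nondegenerate problem, including nondegenerate hinge-loss SVMs. This is our main result.

Like the rule behind (1), our rules inspect each sampled gradient. The saving is in updates of the Boss, not in gradient evaluations.

## 2 Related Work

Discarding small gradients biases SGD. General analyses of biased SGD for smooth objectives [1, 5] give an error floor proportional to the squared bias, which accommodates thresholds of order $k^{-1/2}$. Such thresholds still vanish, so they too may discard almost nothing. Importance sampling [24], InfoBatch [18] and K-ABENA [2] compensate for selection by reweighting. Other methods favor instances with large loss [4, 10, 11]. To our knowledge, none of these analyses retains the $O(1/k)$ rate on general noisy problems while keeping a vanishing fraction of the $k$ instances.

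Selection can also exploit cancellation. Herding [22], online thinning [6] and kernel thinning [7] choose points whose averages are more accurate than those of random samples. In particular, [7] compresses $k$ points to about $\sqrt k$. GraB [15] uses gradient balancing to reorder a data set for smooth optimization. We borrow this principle, but our vectors depend on earlier decisions, possibly discontinuously. Our first rule also borrows the virtual iterate of error feedback [21], and is closest to the hard-threshold method of [19]. Error feedback eventually applies the withheld gradients, which a shrinking rule cannot do.

Lazy methods reduce the number of model changes through adaptive batches [13], or by evaluating gradients away from the deployed model [20]. Our second rule combines adaptive batches with continuous exponential weights [9] and center-of-gravity cuts [12, 17]. The stochastic cutting-plane method of [16] may query arbitrary points, and its sample bound loses a factor of the dimension for general bounded-variance noise. Our Assistant can only keep or discard, and its error bound has no dimension factor.

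## 3 Per-instance thresholds *vs* cumulative thresholds

### 3.1 Shrinking rules

We minimize $F=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. Let $\Pi$ be the projection onto $B_D=\{w:\|w\|\le D\}$, and fix $w_1\in B_D$. Step $t$ draws an independent uniform index $i_t$ and sets

$$g_t=\nabla f_{i_t}(w_t),\qquad w_{t+1}=\Pi\Big(w_t-\frac{a_t}{\mu t}\,g_t\Big),\qquad a_t\in\{0,1\}. \tag{2}$$

A *shrinking rule* chooses $a_t$ from the iterates and gradients seen so far, including $g_t$, and its own random bits. The number of kept instances is $m_k=\sum_{t\le k}a_t$. The proof of (1) needs the iterates to stay in $B_D$, so we make the projection explicit.

The rule of [23] is $a_t=\mathbf 1(\|g_t\|>G/t)$. Consider $f_{1,2}(w)=\frac\mu2w^2\pm\frac34Gw$ with $D=G/(4\mu)$. Every gradient has norm at least $G/2$, so any vanishing threshold discards only finitely many instances.

In all algorithms and proofs, we divide gradients by $G$ and multiply positions by $\mu/G$, so that $\mu=G=1$. For a power of two $n$, *epoch* $n$ consists of the steps $n\le t<2n$.

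### 3.2 Thresholding the accumulated error

Our first Assistant maintains a shadow iterate $v_t$ that takes every step. The Boss moves only when it would otherwise fall too far behind.

**Algorithm 1: the shadow rule**

- **Input:** $\varepsilon\in(0,1]$.
- At the start of epoch $n$, reset $v_n=w_n$, $S_n=X_n=0$ and $R_n=\varepsilon/\sqrt n$.
- At each step $t$ of the epoch:
  - Set $\tilde v_{t+1}=\Pi(v_t-g_t/t)$.
  - Discard the instance if and only if $\|w_t-\tilde v_{t+1}\|\le R_t$.
  - Set $S_{t+1}=S_t+t\langle g_t,w_t-v_t\rangle/(n^{3/2}R_t)$ and $X_{t+1}=\max(X_t,S_{t+1})$.
  - Set $R_{t+1}=\varepsilon n^{-1/2}(1+X_{t+1})^{-2}$.
  - Let $v_{t+1}$ be the point nearest to $\tilde v_{t+1}$ within distance $R_{t+1}$ of $w_{t+1}$.

The rule uses $O(d)$ memory and $O(d)$ time per step. When the projection is inactive, its test reads $\|g_t+t(w_t-v_t)\|\le tR_t$. The threshold thus starts each epoch at order $\sqrt t$, rather than $1/t$. It decreases if the lag $w_t-v_t$ becomes correlated with the gradients.

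## 4 Theoretical Analysis

For nonsmooth functions, $\nabla f_i$ denotes a fixed choice of subgradient, and $\nabla F=\frac1N\sum_i\nabla f_i$ is a subgradient of $F$. Our error bounds need only the assumption of [23].

**Property 1.** $F$ is $\mu$-strongly convex, its minimizer $w^*$ lies in $B_D$, and $\|\nabla f_i(w)\|\le G$ for all $i$ and all $w\in B_D$.

To bound $m_k$, we add a local nondegeneracy condition. Write $z_+=\max(z,0)$.

**Property 2.** There are $\gamma,r\in(0,1]$ such that, for all unit vectors $u$ and all $w\in B_D$ with $\|w-w^*\|\le rG/\mu$,
$$\frac1N\sum_{i=1}^N\langle\nabla f_i(w),u\rangle_+\ge\gamma G .$$

By compactness, Property 2 holds whenever some of the instance gradients are continuous at $w^*$ and their values there contain $0$ in the interior of their convex hull. For an SVM, one can use the instances that are not exactly on the margin. For continuously differentiable $f_i$, it suffices that the vectors $\nabla f_i(w^*)$ span $\mathbb R^d$. Neither of our rules needs to know $\gamma$ or $r$.

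Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $x_t=w_t-w^*$. Conditional expectations $\mathbb E_t$ and stopping times refer to the history before draw $t$. In normalized units, Property 1 gives, on $B_D$,

$$\langle\nabla F(w),w-w^*\rangle\ge\|w-w^*\|^2,\qquad \|w-w^*\|\le1. \tag{3}$$

In particular, a step of plain SGD satisfies

$$t^2\,\mathbb E_t\|x_{t+1}\|^2\le(t-1)^2\|x_t\|^2+1. \tag{4}$$

**Theorem 1.** *Under Property 1, Algorithm 1 satisfies, for every $k\ge1$,*
$$\mathbb E\|w_{k+1}-w^*\|^2\le(1+90\varepsilon)^2\frac{G^2}{\mu^2k}.$$
*Suppose also that Property 2 holds, that $B_D$ contains the ball of radius $2rG/\mu$ around $w^*$, and that $\|\nabla F(w)\|\le\kappa\mu\|w-w^*\|$ on $B_D$. Then*
$$\mathbb E\,m_k\le\frac C\gamma\left(\frac{\kappa^2\sqrt k}{\varepsilon}+\frac{\log(2k)}{r^2}\right).$$

*Proof of Theorem 1.* Put $\delta_t=w_t-v_t$, $\tilde\delta_{t+1}=w_{t+1}-\tilde v_{t+1}$ and $\phi_t=\|v_{t+1}-\tilde v_{t+1}\|$. By construction, $v_t\in B_D$ and $\|\delta_t\|\le R_t$. Also $\|\tilde\delta_{t+1}\|\le R_t$. For a discarded instance this is the test, and for a kept instance it holds because $\Pi$ is nonexpansive. Since $R_t$ is nonincreasing within an epoch, the $\phi_t$ of epoch $n$ sum to at most $\varepsilon/\sqrt n$, including the final reset.

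*The cost of lagging.* Let $\psi_t=(1+X_t)^{-2}$. This sequence is nonincreasing, and $S_t-X_t\le0$ with equality at $t=n$. Summation by parts over any initial segment of the epoch gives

$$\sum t\langle g_t,\delta_t\rangle=\varepsilon n\sum\psi_t(S_{t+1}-S_t)\le\varepsilon n\sum\psi_t(X_{t+1}-X_t)\le3\varepsilon n. \tag{5}$$

Here $S_{2n}$ and $X_{2n}$ are taken before the reset. For the last inequality, $|S_{t+1}-S_t|\le2/\sqrt n\le2$ gives $1+X_{t+1}\le3(1+X_t)$. Each summand is therefore at most $3[(1+X_t)^{-1}-(1+X_{t+1})^{-1}]$.

*The rate.* Let $p_t=v_t-w^*$ and $Y=\max_{t\le k+1}(t-1)\|p_t\|$. We have
$$\|p_{t+1}\|^2\le\|p_t-g_t/t\|^2+2\phi_t\|p_{t+1}\|,\qquad \|p_t\|^2\le\|x_t\|^2+2\|\delta_t\|\|p_t\|.$$
Using $\delta_1=0$, and $t\|p_t\|\le2Y$ for $t\ge2$, we obtain for $t\le k$
$$t^2\|p_{t+1}\|^2\le(t-1)^2\|p_t\|^2+2t\big(\|x_t\|^2-\langle g_t,x_t\rangle\big)+2t\langle g_t,\delta_t\rangle+1+(8R_t+2t\phi_t)Y.$$
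The second term on the right has nonpositive conditional mean by (3). By (5), all partial sums of the third term are at most $12\varepsilon k$. The coefficients of $Y$ sum to at most $12\varepsilon\sqrt n$ in epoch $n$, and hence to at most $41\varepsilon\sqrt k$ overall.

Let $U$ be the supremum of $\mathbb E[(s-1)^2\|p_s\|^2]$ over stopping times $s\le k+1$. Stopping when $(t-1)\|p_t\|$ first reaches $y$ shows that $\Pr(Y\ge y)\le U/y^2$, so $\mathbb EY\le2\sqrt U$. Summing the recursion over $t<s$ now gives
$$U\le(1+12\varepsilon)k+82\varepsilon\sqrt{kU}.$$
Thus $\sqrt U\le(1+88\varepsilon)\sqrt k$. Since $\|\delta_{k+1}\|\le2\varepsilon/\sqrt k$, the rate follows.

*The number of kept instances.* Epochs with $n<4/r^2$ contribute at most $8/r^2$. Fix a later epoch, and call step $t$ *good* if $\|x_t\|\le r$. By the rate, the number $Q$ of other steps in the epoch satisfies $\mathbb EQ\le C/r^2$.

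At a good step both projections are inactive, because $R_t+1/t\le r$. The instance is then kept exactly when
$$\zeta_t:=\frac2t\langle g_t,\delta_t\rangle+\frac{\|g_t\|^2}{t^2}>R_t^2-\|\delta_t\|^2 .$$
The right side is nonnegative. Hence the conditional mean of $\zeta_t$, given that the instance is kept, is at least $\mathbb E_t(\zeta_t)_+\ge2\gamma\|\delta_t\|/t$. If $\|\delta_t\|<R_t/2$, an instance can be kept only when $tR_t<2$. In both cases,

$$\mathbb E_ta_t\le\frac{2n}{\gamma}\,\mathbb E_t\frac{a_t\zeta_t}{R_t}+\frac2{nR_t}. \tag{6}$$

Let $\theta_t=(\|\delta_t\|^2-\|\tilde\delta_{t+1}\|^2)/R_t$. At good steps $\theta_t=-(1-a_t)\zeta_t/R_t$, so
$$\mathbb E_t\frac{a_t\zeta_t}{R_t}\le\frac{2\kappa\|x_t\|}{n}+\frac1{n^2R_t}+\mathbb E_t\theta_t .$$
At every step, $|\theta_t|\le2\|\tilde\delta_{t+1}-\delta_t\|\le4/n$. Within the epoch, $\|\delta_{t+1}\|\le\min(R_{t+1},\|\tilde\delta_{t+1}\|)$ implies
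$$\frac{\|\delta_{t+1}\|^2}{R_{t+1}}-\frac{\|\tilde\delta_{t+1}\|^2}{R_t}\le R_t-R_{t+1}.$$
As $\delta_n=0$, the $\theta_t$ of the epoch sum to at most $1/\sqrt n$. Those at good steps therefore sum to at most $1/\sqrt n+4Q/n$. Summing (6), and noting that $\kappa\ge1$ by (3), we get
$$\mathbb E\sum_{t=n}^{2n-1}a_t\le\frac C\gamma\left(\kappa\sqrt n+\mathbb E R_{2n-1}^{-1}+r^{-2}\right).$$

Finally, the martingale part of $S_t$ has second moment at most $4$, and its total drift is at most $2\kappa n^{-1/2}\sum_t\|x_t\|$. Doob's inequality and the rate give $\mathbb EX_{2n-1}^2\le C\kappa^2$. Thus $\mathbb ER_{2n-1}^{-1}\le C\kappa^2\sqrt n/\varepsilon$. Summing over epochs completes the proof. ∎

Theorem 1 removes the terms involving $D$ from (1), and its bounds do not depend on $N$. We next show that, among bounds uniform in $N$, the order $\sqrt k$ is optimal. The factor $1/\gamma$ is also needed in the worst case, up to $\sqrt{\log k}$.

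**Theorem 2.**

*(a) Let $A\ge1$ and $k\ge CAd$. There is a finite family of problems on $\mathbb R^d$, satisfying all hypotheses of Theorem 1 with $\kappa=1$ and $\gamma=r=c/\sqrt d$, with the following property. Any shrinking rule with $\mathbb E\|w_{k+1}-w^*\|^2\le AG^2/(\mu^2k)$ on every member has, on some member,*
$$\mathbb E\,m_k\ge c\sqrt{k/A}\,\max\left(1,\sqrt{d/\log k}\right).$$

*(b) There are a one-dimensional quadratic satisfying Property 1 and a starting point for which no shrinking rule has both $\mathbb E\|w_k-w^*\|^2=O(1/k)$ and $\mathbb E\,m_k=o(k)$.*

*Proof of Theorem 2.* (a) We use Assouad's hypercube argument. Let $s$ be the largest perfect square not exceeding $k/(10^5A)$. For $C$ large, $s\ge d$ and $s\ge ck/A$. Put $\beta=1/(4\sqrt s)$ and $D=1/2$.

For $\sigma\in\{\pm1\}^d$, take $f_i(w)=\frac12\|w-z_i\|^2$, where a uniformly chosen $z_i$ has independent coordinates $\pm1/(2\sqrt d)$ and mean $w^*=\beta\sigma/(2\sqrt d)$. The probabilities are rational, so a finite data set realizes them. For a unit vector $u$, the centered variable $\langle w^*-z_i,u\rangle$ has variance at least $c/d$ and fourth moment at most $C/d^2$. By Hölder's inequality, its positive part has mean at least $c/\sqrt d$. This gives Property 2, and the other hypotheses are immediate.

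Choose $\sigma$ uniformly. Flipping one sign changes the law of the first $s$ samples by KL divergence at most $3s\beta^2$, and hence by total variation at most $1/3$. Each coordinate of $w_s$ therefore fails to have the correct sign with probability at least $1/3$. With probability at least $1/5$, this happens in at least $d/6$ coordinates, and then
$$\phi:=\|x_s\|\ge\frac1{20\sqrt s}.$$
By Markov's inequality, $\|x_{k+1}\|\le1/(40\sqrt s)$ except with probability $0.016$.

Let $u$ be a unit vector with $\langle x_s,u\rangle=\phi$, and put $Z=\max_{s\le t\le k}\langle w^*-z_{i_t},u\rangle_+$. Given $\sigma$, these samples are independent of $u$. Hoeffding's inequality gives $Z\le\min(1,\sqrt{(\log k)/d})$ except with probability $1/k$. All three events thus hold with probability at least $1/10$.

A kept step maps $x$ to $(1-1/t)x+(z_{i_t}-w^*)/t$. On the three events,
$$\phi/2\ge\langle x_{k+1},u\rangle\ge\phi-m_k(\phi+Z)/s.$$
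Hence $m_k\ge\frac s4\min(1,\phi/Z)\ge c\sqrt s\max(1,\sqrt{d/\log k})$. Averaging over $\sigma$ proves (a).

(b) Take $N=1$, $F(w)=\frac34w^2$, $\mu=G=1$ and $w_1=D=\frac23$. A kept step multiplies $|w|$ by $|1-\frac3{2t}|\ge e^{-3/t}$. By Jensen's inequality,
$$\mathbb Ew_{k+1}^2\ge w_1^2\exp\Big(-6\sum_{t\le k}\mathbb Ea_t/t\Big).$$
If $\mathbb Em_k=o(k)$, summation by parts shows that the sum is $o(\log k)$. The error is then at least $k^{-o(1)}$. ∎

## 5 Shrinking without Smoothness: An Assistant that Learns Where to Steer

The bound on $m_k$ in Theorem 1 needs $\nabla F$ to be small near $w^*$. This fails at a kink, such as the optimum of a typical SVM. We now remove that assumption.

### 5.1 The centroid rule

The Assistant maintains a distribution over possible optima and uses kept instances to steer the Boss to its centroid. It learns from the instances it discards. Occasionally it measures the current gradient accurately and penalizes the half-space that this gradient rules out. These cuts narrow the distribution across the kinks of $F$.

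Fix a sufficiently small absolute constant $c_0$, and then a sufficiently large absolute constant $C_0$. In epochs with $n<\max(C_0,d^9)$, the rule keeps every instance. In a later epoch $n$, we multiply all positions by a further factor $n$ and call the rescaled ball $\mathcal K$. Gradients are not rescaled again. A kept step is then $w\leftarrow\Pi(w-\frac ntg)$, and (3) becomes

$$\langle\nabla F(w),w-w^*\rangle\ge\|w-w^*\|^2/n,\qquad\|w-w^*\|\le n. \tag{7}$$

Set
$$\tau=\frac n{d\log n},\quad J=\left\lceil\frac{d\log n}{c_0^2}\right\rceil,\quad\rho=\sqrt{\frac{c_0}J},\quad L=\lfloor c_0\rho^2\tau\rfloor,\quad W=\lceil2n^{1/8}\log n\rceil .$$
Then $\rho^2\tau$ is of order $n/(d\log n)^2$, and

$$L\ge\tfrac12c_0\rho^2\tau\ge1,\qquad JL\le c_0^2\tau,\qquad n^{1/4}\le\tau\le n,\qquad J\rho\tau\ge\sqrt{n\tau/c_0}. \tag{8}$$

The Assistant's state is a convex function $\Phi$. Let $\pi$ be the distribution on $\mathcal K$ with density proportional to $e^{-\Phi/\tau}$. Write $y$ for its mean, $\Sigma$ for its covariance, and $|h|=\sqrt{h^\top\Sigma h}$.

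**Algorithm 2: the centroid rule in epoch $n$**

- **Initialize:** $\Phi(u)=\Phi_0(u)=\|u-w_n\|^2/200$.
- Repeat the following *cycle*, where $w$ is the current position of the Boss.
  - **Steer.** Keep an instance if and only if $\langle g,w-y\rangle>1$. End the phase once $\|w-y\|\le n^{1/8}$ and the last $W$ instances of this phase were all discarded.
  - **Listen.** Discard instances and sum their gradients into $h$, starting from zero, until $|h|\ge\rho\tau$ or $L$ instances have been drawn. Let $\ell$ be their number.
  - **Probe.** With probability $1/(100J)$, discard the next $J\ell$ instances and let $h'$ be the sum of their gradients. Otherwise set $h'=0$.
  - **Learn.** Add to $\Phi(u)$ the convex function
  $$\langle h,u-w\rangle+\frac\ell{2n}\|u-w\|^2+\frac1n\Big(\langle h',u-y\rangle-\langle h',w-y\rangle_+\Big)_+^2. \tag{9}$$
- Before each steering draw, check whether to halt.
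  - **Success.** If at least $n/25$ listening draws have been made, discard the rest of the epoch.
  - **Failure.** Otherwise, if at least $n/10$ draws of the epoch have been used, keep the rest of the epoch.

By (8), the halting time $s^*$ is at most $1.11n$.

### 5.2 Convergence and number of kept instances

**Theorem 3.** *Under Property 1, the centroid rule satisfies, for every $k\ge1$,*
$$\mathbb E\|w_k-w^*\|^2\le\frac{CG^2}{\mu^2k}.$$
*If Property 2 also holds, then*
$$\mathbb E\,m_k\le C\left(\frac{d\sqrt k\,\log(2k)}{\gamma}+\frac{\log(2k)}{r^2}+d^9+\gamma^{-8}\right).$$

We use the following published facts about log-concave measures.

**Lemma 1.** *Let $\Phi$ be $\Lambda$-strongly convex on a convex body in $\mathbb R^d$, and define $\pi,y,\Sigma$ as above.*

1. *$\Sigma\preceq(\tau/\Lambda)I$ (Brascamp and Lieb [3]).*
2. *$\Phi(y)\le\min\Phi+d\tau$ (Fradelizi [8]).*
3. *For $h\ne0$ and $u\sim\pi$, the variable $\xi=\langle h,u-y\rangle/|h|$ has density at most $1$. It satisfies $\Pr(\xi\ge0)\ge1/e$ and $\Pr(|\xi|>s)\le e^{1-s}$ for $s\ge0$ (Lovász and Vempala [14, Section 5]).*

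In our case $\Lambda\ge1/100$, so $|h|\le10\sqrt\tau\|h\|$. Part 3 gives $\Pr(\xi\ge1/5)\ge1/e-1/5\ge1/6$. By Taylor's theorem it also gives, for $|s|\le1/4$,

$$\mathbb Ee^{s\xi}\le1+Cs^2,\qquad\mathbb E(e^{s\xi}-1)^2\le Cs^2. \tag{10}$$

We measure progress by the potential
$$M=\Phi(w^*)+\tau\log\frac{\int_{\mathcal K}e^{-\Phi/\tau}}{\int_{\mathcal K}e^{-\Phi_0/\tau}} .$$
Call a cycle *sound* if $\langle\nabla F(w),w-y\rangle\le2$ at the end of its steering phase.

**Lemma 2.** *A cycle moves the centroid by at most $C\sqrt\tau\,(\rho+\mathbf 1_{\rm probe})$. Conditionally on the history at the end of its steering phase, its change $\Delta M$ in the potential satisfies*
$$\mathbb E\,\Delta M+\rho^2\tau\le C\,\mathbb E\ell+n^2\,\mathbf 1_{\rm unsound}.$$

*Proof of Lemma 2.* Within this proof, $C$ does not depend on $c_0$. Write (9) as
$$-\langle h,w-y\rangle+\tau\big(\alpha(u)+\beta(u)+\psi(u)\big),$$
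where $\alpha=\langle h,u-y\rangle/\tau$, and $\tau\beta$ and $\tau\psi$ are the last two terms of (9). Both $\beta$ and $\psi$ are nonnegative. With $Z=\mathbb E_\pi e^{-\alpha-\beta-\psi}$, we have

$$\Delta M=\Delta\Phi(w^*)+\langle h,w-y\rangle+\tau\log Z. \tag{11}$$

*Movement of the centroid.* The stopping rule and (8) give $|h|\le\rho\tau+10\sqrt\tau\le2\rho\tau$. Also
$$\mathbb E_\pi\beta\le\frac L{2n\tau}\big(100d\tau+n^{1/4}\big)\le\rho^2 .$$
By (10) and $(1-e^{-\beta})^2\le\beta$,

$$Z\le1+C\rho^2,\qquad\mathbb E_\pi(e^{-\alpha-\beta}-1)^2\le C\rho^2. \tag{12}$$

The function $\psi$ vanishes on $\{\langle h',u-y\rangle\le0\}$, which has mass at least $1/e$. Thus $Z\ge1/e-C\rho\ge1/4$. The centroid moves by
$$Z^{-1}\,\mathbb E_\pi\big[(u-y)(e^{-\alpha-\beta-\psi}-1)\big].$$
We have $|e^{-\alpha-\beta-\psi}-1|\le|e^{-\alpha-\beta}-1|+\mathbf 1_{\rm probe}$. Cauchy–Schwarz in each unit direction now proves the first claim.

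*The value at the optimum.* Put $x=w-w^*$. By Wald's identity and (7), the first term of (9) at $w^*$ has mean at most $-\|x\|^2\mathbb E\ell/n$. The second has mean $\|x\|^2\mathbb E\ell/(2n)$. The third is at most $(-\langle h',x\rangle)_+^2/n$.

Given $\ell$ and a probe, $-\langle h',x\rangle$ has nonpositive mean and variance at most $J\ell\|x\|^2$. The third term therefore has mean at most $\|x\|^2\mathbb E\ell/(100n)$. Altogether $\mathbb E\,\Delta\Phi(w^*)\le0$.

By (11) and (12), every cycle has $\mathbb E\,\Delta M\le Ln^{1/8}+C\rho^2\tau\le n^2-\rho^2\tau$. This settles unsound cycles. From now on the cycle is sound, so $\mathbb E\langle h,w-y\rangle\le2\,\mathbb E\ell$. It remains to bound $\tau\,\mathbb E\log Z$.

*The gain from a probe.* Call a probe *effective* if $|h'|\ge\sqrt{n\tau}$ and $\langle h',w-y\rangle\le|h'|/10$. Then $\psi\ge1/100$ on $\{\langle h',u-y\rangle\ge|h'|/5\}$, which has mass at least $1/6$. By (12),
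$$Z\le\mathbb E_\pi e^{-\psi}+C\rho\le1-10^{-3}$$
for small $c_0$. Consequently

$$\tau\,\mathbb E\log Z\le C\rho^2\tau-10^{-3}\tau\Pr(\text{effective probe}). \tag{13}$$

*Two cases.* Let $\lambda=|\nabla F(w)|$. Optional stopping gives $\mathbb E|h-\ell\nabla F(w)|^2\le100\tau L$. Hence $|h-\ell\nabla F(w)|\le\rho\tau/2$ with probability at least $1-400c_0\ge3/4$. On that event, either $\ell=L$ or $\ell\lambda\ge\rho\tau/2$.

Suppose first that $\Pr(\ell=L)\ge1/4$. Then $\rho^2\tau\le8\,\mathbb E\ell/c_0$ by (8), and (13) proves the lemma, since $c_0$ is an absolute constant.

Otherwise $\Pr(\ell\lambda\ge\rho\tau/2)\ge1/2$. Condition on such a value of $\ell$ and on a probe. Then
$$H:=|\mathbb Eh'|=J\ell\lambda\ge\tfrac12J\rho\tau\ge\tfrac12\sqrt{n\tau/c_0}.$$
By (8) and soundness,
$$\begin{aligned}\mathbb E|h'-\mathbb Eh'|^2&\le100\tau JL\le400c_0H^2,\\ \operatorname{Var}\langle h',w-y\rangle&\le JLn^{1/4}\le4c_0H^2,\\ \mathbb E\langle h',w-y\rangle&\le2JL\le4c_0H.\end{aligned}$$
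For small $c_0$, Chebyshev's inequality shows that $|h'|\ge H/2\ge\sqrt{n\tau}$ and $\langle h',w-y\rangle\le H/20$ with probability at least $1/2$. Such a probe is effective.

Removing the conditioning, an effective probe has probability at least $1/(400J)=\rho^2/(400c_0)$. For small $c_0$, the right side of (13) is then at most $-\rho^2\tau$. ∎

*Proof of Theorem 3.* Fix an epoch in which Algorithm 2 runs. A subscript $b$ denotes the Assistant's state after $b$ cycles. The function $\Phi_b$ is strongly convex with modulus $\Lambda_b=\frac1{100}+\frac1n\sum_{j\le b}\ell_j\le1$. Let $u_b$ be its minimizer on $\mathcal K$.

*Step 1: steering.* Write $e=w-y$. A kept steering step has size $\eta\in(\frac12,1]$ and $\langle g,e\rangle>1$. Since $y\in\mathcal K$, the new value $e'$ satisfies

$$\|e'\|^2\le\|e\|^2-2\eta\langle g,e\rangle+\eta^2\le\|e\|^2-\tfrac12\langle g,e\rangle. \tag{14}$$

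Thus steering never increases $\|e\|$.

If steering ends in an unsound state, then $\|e\|\le n^{1/8}$ forces the probability of keeping an instance in that state to exceed $n^{-1/8}$. Yet $W$ consecutive instances were discarded there. Such a run starts at any given step with probability at most $(1-n^{-1/8})^W\le n^{-2}$. The expected number of unsound cycles is therefore at most $1/n$.

*Step 2: the potential controls the error.* The set $\mathcal K$ has diameter at most $2n$, and the epoch has $n$ draws. By (9), $\max_{\mathcal K}\Phi_b-\min_{\mathcal K}\Phi_b\le Cn^3$. Convexity gives $\Phi_b\le\min\Phi_b+Cn$ on $(1-n^{-2})u_b+n^{-2}\mathcal K$, a set of volume $n^{-2d}\operatorname{vol}\mathcal K$. Since $\Phi_0\ge0$ and $\tau d\log n=n$, it follows that

$$M_b+Cn\ge\Phi_b(w^*)-\min\Phi_b\ge\frac{\Lambda_b}2\|u_b-w^*\|^2. \tag{15}$$

Let $s$ be a stopping time with $n\le s\le s^*$, and let $b=b(s)$ count the cycles whose steering phase ends before draw $s$. Each such cycle is eventually completed. Whether it is counted is known at the end of its steering phase, so we may sum Lemma 2 over these cycles. With Step 1 and $M_0=\|x_n\|^2/200$, this gives

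$$\mathbb E\big[M_b+\rho^2\tau\,b\big]\le\frac{\mathbb E\|x_n\|^2}{200}+Cn. \tag{16}$$

Part 2 of Lemma 1 and strong convexity give $\|y_j-u_j\|^2\le200d\tau\le200n$ for every $j$. In particular, the first steering phase starts within $C\sqrt n$ of its target, because $u_0=w_n$. Each completed phase ends within $n^{1/8}$ of its target, and the target then moves by at most $C\sqrt\tau$. Hence $\|w_s-u_b\|\le C\sqrt n$, and
$$\|x_s\|^2\le\tfrac54\|u_b-w^*\|^2+Cn.$$
Combining this with (15) and (16), we obtain

$$\mathbb E\big[100\Lambda_b\|x_s\|^2\big]\le\tfrac54\,\mathbb E\|x_n\|^2+Cn. \tag{17}$$

*Step 3: the rate.* Always $100\Lambda_b\ge1$. On success, $100\Lambda_{b(s^*)}\ge5$ and the Boss stays still. On failure, the Boss runs plain SGD from time $s^*\le1.11n$. By (4), its conditional mean squared error at time $2n$ is then at most $0.31\|x_{s^*}\|^2+Cn$. In both cases (17) applies, and yields
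$$\mathbb E\|x_{2n}\|^2\le0.39\,\mathbb E\|x_n\|^2+Cn.$$
Taking $s=\min(t,s^*)$ similarly gives $\mathbb E\|x_t\|^2\le\frac54\mathbb E\|x_n\|^2+Cn$ throughout the epoch.

Undoing the scaling by $n$, the first inequality reads
$$2n\,\mathbb E\|x_{2n}\|^2\le0.78\,n\,\mathbb E\|x_n\|^2+C.$$
The initial epochs are plain SGD, for which $t\,\mathbb E\|x_t\|^2\le2$ by (3) and (4). Induction over epochs proves the rate with an absolute constant. Property 2 has not been used.

*Step 4: the cost of steering.* Assume Property 2, and return to the units of epoch $n$. Epochs with $n<\max(C_0,d^9,(2/\gamma)^8)$ contribute at most $C(d^9+\gamma^{-8})$ instances, so consider a later one.

We now know that $\mathbb E\|x_n\|^2\le Cn$. By (15) and (16), the total number $b^*$ of completed cycles satisfies
$$\mathbb Eb^*\le\frac{Cn}{\rho^2\tau}\le Cd^2\log^2n.$$
By Lemma 2, the expected total movement of the centroid is at most

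$$C\sqrt\tau\,(\rho+1/J)\,\mathbb Eb^*\le\frac{Cn}{\rho\sqrt\tau}\le Cd\sqrt n\log n. \tag{18}$$

Let $\mathcal E$ be the event that $\|x_t\|>rn$ at some time $n\le t\le s^*$. Applying (17) at the first such time, or at $s^*$ if there is none, gives $\Pr(\mathcal E)\le C/(r^2n)$. Let $T$ count the steering draws before that time.

Consider one of these draws with $\|e\|>n^{1/8}\ge2/\gamma$. By (14) and Property 2, it decreases $\|e\|$ in conditional expectation by at least
$$\frac{\mathbb E_t\big[\langle g,e\rangle\mathbf 1(\langle g,e\rangle>1)\big]}{4\|e\|}\ge\frac{\gamma\|e\|-1}{4\|e\|}\ge\frac\gamma8 .$$
The total decrease of $\|e\|$ during steering is at most its initial value, which is at most $C\sqrt n$, plus the total movement of the centroid. By (18), the expected number of these draws is at most $C\gamma^{-1}d\sqrt n\log n$.

Once $\|e\|\le n^{1/8}$, inequality (14) allows at most $2n^{1/4}$ further kept instances in the phase. The phase therefore ends within $(2n^{1/4}+1)W$ draws. There are at most $b^*+1$ phases, so these draws contribute at most $Cd^2n^{3/8}\log^3n$ in expectation. Since $d\le n^{1/9}$, this is at most $Cd\sqrt n\log n$. Thus
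$$\mathbb ET\le C\gamma^{-1}d\sqrt n\log n.$$

*Step 5: the cost of failure.* Let $P$ be the number of probe draws. Given its listening length $\ell$, a cycle contributes at most $JL$ such draws, with mean $\ell/100$. Since $e^z\le1+2z$ on $[0,1]$, iterated conditioning gives
$$\mathbb E\exp\Big(\frac{P-\frac1{50}\sum_j\ell_j}{JL}\Big)\le1 .$$
As $\sum_j\ell_j\le0.11n$, we get $\Pr(P\ge0.03n)\le e^{-n/(40JL)}\le1/n$ by (8).

Failure requires more than $0.06n$ steering and probe draws. Outside $\mathcal E$, it therefore implies $T\ge0.03n$ or $P\ge0.03n$. If neither $\mathcal E$ nor failure occurs, at most $T$ instances are kept. By Markov's inequality,
$$\mathbb E\sum_{t=n}^{2n-1}a_t\le\mathbb ET+n\Big(\Pr(\mathcal E)+\frac{\mathbb ET}{0.03n}+\frac1n\Big)\le C\Big(\frac{d\sqrt n\log n}\gamma+\frac1{r^2}\Big).$$
Summing over the epochs $n\le k$ completes the proof. ∎

## 6 Conclusions

On nondegenerate strongly convex problems, SGD with its usual step sizes needs only about $\sqrt k$ of its first $k$ instances to converge at rate $O(1/k)$. For fixed problem parameters, and uniformly in the size of the data set, this count is tight for smooth problems with an interior optimum. Without smoothness, it is tight up to a factor $\log k$. On degenerate problems, both rules still retain the $O(1/k)$ rate.

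The results are theoretical. The shadow rule is cheap, but the centroid rule uses exact moments of a log-concave distribution and has large constants. It remains open whether a lightweight rule can match it on nonsmooth problems, and whether the factor $d\log k$ in Theorem 3 can be removed.
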